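# Measuring consistency with a single model: Optimal auditing of decision systems under predictive multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equally accurate models can give opposite predictions for the same input. An audit limits the damage by diverting some inputs to a human expert, but existing guarantees need many independently trained models or assume that the models already agree near the input. We determine how much of this predictive multiplicity an audit can remove when it sees only one model. Suppose the inputs are Gaussian and two arbitrary classifiers disagree on an $\varepsilon$ fraction of them. Each is audited separately, with a diversion rate of at most its error plus $\alpha$. We show that the optimal probability of two opposite automated decisions is $\exp(-\varepsilon^{-2/k+o(1)})$ for an integer $k$. This integer is the least degree for which the possible targets are $\alpha$-close to functions of boundedly many polynomials of that degree. The law holds for every noise-stable class of targets that is closed under random slicing, and for all but countably many nontrivial budgets. The optimal audit thresholds the margin of an ensemble fitted to random low-dimensional slices of the model, and it makes $\mathrm{poly}(1/\varepsilon)$ queries in every dimension. Audits based on as many local perturbations need $\varepsilon^{-2/k+o(1)}$ independently trained models to match it.

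## 1 Introduction

A practitioner who downloads a model from a public repository usually has many alternatives of the same accuracy, and another practitioner will pick a different one. This is the *Rashomon effect* (Breiman, 2001). Its consequence for individuals is *predictive multiplicity* (Marx et al., 2020): the decision they receive depends on which model was picked. High accuracy does not remove the problem. Among $1/\varepsilon$ models with error $\varepsilon$, every input may be misclassified by one of them.

Banerjee, Marrinan and Sarwate (2026) propose to study multiplicity in the whole decision system, which includes the option of diverting an input to an expert. Their audit combines the margin of an ensemble with its variability under local perturbations, and their experiments suggest that one model is not enough to detect multiplicity. Hamman et al. (2025) had argued that perturbing the input of one model can stand in for retraining. Neither work says what the best possible audit can achieve. This paper answers that question for Gaussian inputs of arbitrary dimension.

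### 1.1 Auditing, diversion and conflicts

In the framework of Banerjee et al., a candidate model is compared with a baseline, such as the ensemble of the whole Rashomon set. Both are audited, and the two systems should behave alike. Diversions are capped at the prediction error plus a fixed tolerance.

We say that the systems *conflict* at an input if both decide it automatically and their decisions differ. If the models disagree on an $\varepsilon$ fraction of inputs, then without an audit the conflict probability is $\varepsilon$. Each audit sees only its own model, so it does not know where the disagreements lie. We ask how far below $\varepsilon$ the conflict probability can be pushed, for every such pair of models, within the diversion budget.

### 1.2 Our contributions

- We construct a consistency score from label queries to a single classifier (Theorem 1). Any two classifiers at distance $\varepsilon$ receive nearly the same score on all but an $\exp(-\varepsilon^{-2/k+o(1)})$ fraction of inputs. They need not be smooth, independent or honestly trained.
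- We determine the optimal conflict rate over all audits (Theorem 2). Its exponent takes only the values $2,1,\frac23,\frac12,\dots$, and we identify the budgets at which it jumps. The lower bound allows complete knowledge of the audited model, unlimited computation and shared randomness.
- We evaluate the exponent for standard classes of targets (Corollary 1). It is $2$ for ReLU networks of bounded size and $2/k$ for polynomial thresholds of degree $k$. For targets whose average local variability grows at rate at most $\eta$, it is of order $\alpha^2/\eta^2$.
- We show that local perturbations give only a polynomial gain per model (Proposition 1). Thus one model is insufficient for the existing consistency measures, although it suffices for ours.

### 1.3 Related work

**Ensembling and abstention.** Black et al. (2022) and Cooper et al. (2024) abstain when independently trained models disagree. Banerjee et al. (2026) prove that their score concentrates around its value for the full Rashomon set. Their bound draws its strength from the number of independent models, or from assuming that all models are already close at the given input.

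**Consistency of a single model.** The guarantee of Hamman et al. (2025) assumes that the model is unbiased and that, near the input, it is close to the target in value and gradient. Accuracy alone implies nothing of this kind, since in a flexible class any one prediction can be reversed within the Rashomon set (Chou et al., 2026). We assume only closeness on average.

**Local perturbations and self-correction.** Perturbations are used to certify robustness (Cohen et al., 2019), correct pseudolabels (Wei et al., 2021) and enforce a Lipschitz condition (Lange et al., 2026). Our audit is closer to program self-correction (Blum et al., 1993). The nearest work is by Goldwasser et al. (2024), who make the predictions of untrusted models canonical. Their local methods cover every input, but require nearly linear or polynomial real labels and lose factors that grow with the dimension. Amireddy et al. (2024) correct linear functions on random subcubes through the input.

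**Stable prediction.** We use two standard devices: perturbing a linear objective (Kalai and Vempala, 2005) and rounding at a shared random threshold (Impagliazzo et al., 2022). Stability of individual predictions under changes to the data is studied by Dwork and Feldman (2018).

**Gaussian polynomials.** Our slices are the dimension reduction map of Ghazi et al. (2018). Lemma 2 is a sampling theorem in the spirit of Klartag and Regev (2011), with a tail that is independent of the ambient dimension. Lemma 4 is a limiting form of the regularity lemma of De and Servedio (2014); see also De et al. (2017), Herry et al. (2024) and Jones (2026). That decomposition is not new, and we include a proof only to obtain the form we need.

## 2 Problem Setup

**Notation.** We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$. Inputs $x$ are drawn from $\gamma_d$, and norms and inner products of functions are taken under this measure. The projection of $h$ onto polynomials of degree at most $K$ is $h^{\le K}$. We set $\operatorname{sign}0=1$.

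### 2.1 Classifiers and audit rules

A classifier is a Borel function $f:\mathbb R^d\to\{-1,1\}$, such as the hard decision of a model or an ensemble. Let $\operatorname{dist}(f,f')=\mathbb P(f(x)\ne f'(x))$. Any two members of a Rashomon set with error at most $\varepsilon/2$ are at distance at most $\varepsilon$. A class $\mathcal C$ of possible targets contains classifiers in every dimension, and $\operatorname{dist}(f,\mathcal C)$ is the infimum over its members in the dimension of $f$.

An *audit rule* returns $r(x;f)=1$ to divert $x$ and $r(x;f)=0$ to accept the prediction $f(x)$. It may use all of $f$ and a random seed independent of $x$ and the models. Rules are assumed jointly measurable in $x$, the seed and any Euclidean parameters of $f$.

**Definition 1 (Diversion budget).** A rule has *budget $\alpha$ for $\mathcal C$* if every classifier $f$ satisfies
$$\operatorname{div}(r,f):=\mathbb P(r(x;f)=1)\le\operatorname{dist}(f,\mathcal C)+\alpha .$$

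Equivalently, diversions never exceed the error of $f$ plus $\alpha$, whichever member of $\mathcal C$ generates the labels.

**Definition 2 (Optimal conflict rate).** Let
$$\delta^*(\varepsilon)=\inf_{r,r'}\ \sup_{d}\ \sup_{\operatorname{dist}(f,f')\le\varepsilon}\mathbb P\big(f(x)\ne f'(x),\ r(x;f)=r'(x;f')=0\big).$$
The infimum is over pairs of rules with budget $\alpha$ for $\mathcal C$. They may share their seed.

### 2.2 Local variability and slices

The *average local variability* of $g$ is
$$\mathrm{lv}_\sigma(g)=\mathbb P\big(g(x)\ne g(x\cos\sigma+x'\sin\sigma)\big),$$
where $x'$ is an independent copy of $x$. For a $d\times m$ matrix $G$, the *slice* of $g$ is the classifier $g_G(z)=g(Gz/\|z\|)$ on $\mathbb R^m$. For a *random slice*, $G$ has independent standard Gaussian entries. Then $Gy\sim\gamma_d$ for each unit vector $y$, so $\mathbb E\operatorname{dist}(f_G,g_G)=\operatorname{dist}(f,g)$.

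**Definition 3 (Critical budgets).** Let $\mathcal P_{k,w}$ consist of all Boolean functions of $\operatorname{sign}p_1,\dots,\operatorname{sign}p_w$, where the $p_i$ are polynomials of degree at most $k$. For $k\ge0$, define
$$\alpha_k=\lim_{w\to\infty}\ \sup_{g\in\mathcal C}\operatorname{dist}(g,\mathcal P_{k,w}).$$

The supremum is nonincreasing in $w$, and $\frac12\ge\alpha_0\ge\alpha_1\ge\cdots$.

## 3 Proposed consistency measure

### 3.1 Measuring consistency on random slices

We build an ensemble out of one model. Each member is a simple classifier fitted to a random slice through $x$.

Let $\mathcal H$ be the set of functions $z\mapsto g(z/\|z\|)$ with $g\in\mathcal P_{k,w}$ on $\mathbb R^m$, and let $\mathcal N\subset\mathcal H$ be a finite net. Let $\phi:\mathbb R^m\to\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $K$, and put $v(h)=\mathbb E[h(z)\phi(z)]$. Appendix A.2 sets the parameters. The slice dimension $m$ is roughly $\varepsilon^{-2/k}$.

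**Algorithm 1 (Slice ensemble).** Given $x$ and query access to $f$, repeat the following steps $B$ times independently.

1. Draw $z_0\sim\gamma_m$ and a standard Gaussian $d\times m$ matrix $G'$. Put $y_0=z_0/\|z_0\|$ and $G=G'(I-y_0y_0^\top)+xy_0^\top$.
2. Draw $z_1,\dots,z_n\sim\gamma_m$ and compute $\hat v=\frac1n\sum_i f_G(z_i)\phi(z_i)$.
3. Draw $\zeta\sim\gamma_D$. Let $\hat h$ maximize $\langle\hat v+\lambda\zeta,v(h)\rangle$ over $h\in\mathcal N$, with ties broken in a fixed order. Record the vote $\hat h(z_0)$.

Return the average vote $s(x;f)\in[-1,1]$.

**Theorem 1 (Single-model consistency guarantee).** Fix integers $k,w\ge1$ and $\tau\in(0,1)$. There are $C,\varepsilon_0>0$, depending only on these, such that the following holds for $\varepsilon<\varepsilon_0$ in every dimension. Algorithm 1 makes at most $\varepsilon^{-C}$ queries, and:

(a) If $\operatorname{dist}(f,f')\le\varepsilon$, then
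$$\mathbb P\big(|s(x;f)-s(x;f')|\ge\tau\big)\le\delta:=\exp\!\Big(-\frac{\varepsilon^{-2/k}}{\log^C(1/\varepsilon)}\Big).$$

(b) Every $f$ satisfies $\mathbb E[f(x)s(x;f)]\ge1-2\operatorname{dist}(f,\mathcal P_{k,w})-\tau$.

*Proof.* See Appendix A.2.

To obtain an audit, draw a public number $u$ uniformly from $[-1,1]$ and divert when the margin is small:
$$r_\beta(x;f)=\mathbf 1\{f(x)\,(s(x;f)-u)<\beta\}.$$
For $0\le\beta\le\tau$, averaging over $u$ and using (b) gives
$$\operatorname{div}(r_\beta,f)\le\tfrac12\big(1-\mathbb E[f(x)s(x;f)]+\beta\big)\le\operatorname{dist}(f,\mathcal P_{k,w})+\tau.\tag{1}$$
If the candidate uses $r_\tau$ and the baseline uses any $r_\beta$ with $\beta\ge0$, a conflict forces their scores to differ by at least $\tau$. It therefore has probability at most $\delta$.

The systems share only $u$. Fixing $u=0$ removes even this, and Markov's inequality then bounds the diversions by $(2\operatorname{dist}(f,\mathcal P_{k,w})+\tau)/(1-\tau)$.

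### 3.2 The optimal conflict rate

**Assumption 1.** The class $\mathcal C$ has two properties.

- It is *stable*: $\sup_{g\in\mathcal C}\mathrm{lv}_\sigma(g)\to0$ as $\sigma\to0$.
- It is *closed under slicing*: $\sup_{g\in\mathcal C}\mathbb E\operatorname{dist}(g_G,\mathcal C)\to0$ as the slice dimension $m\to\infty$.

The second condition says that a typical section of a possible target is close to a possible target. For example, every $\mathcal P_{k,w}$ satisfies the assumption (Appendix A.4).

**Theorem 2 (Optimal auditing).** Under Assumption 1, $\alpha_k\to0$. If $k\ge1$ and $\alpha_k<\alpha<\alpha_{k-1}$, there is a constant $C$ such that, for all small $\varepsilon$,
$$\exp\big(-C\varepsilon^{-2/k}\big)\ \le\ \delta^*(\varepsilon)\ \le\ \exp\!\Big(-\frac{\varepsilon^{-2/k}}{\log^C(1/\varepsilon)}\Big).\tag{2}$$
If $\alpha>\alpha_0$, then $\delta^*(\varepsilon)=0$ for small $\varepsilon$. The upper bound in (2) holds for any class with $\alpha_k<\alpha$, without Assumption 1.

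*Proof.* See Appendix A.3.

### 3.3 Interpretation of the results

Both bounds in (2) arise at the same slice dimension. In dimension $m$, a rule of degree $k$ has about $m^k$ parameters. Changing one of them moves about $m^{-k/2}$ of the labels, yet it controls the decision on a cap of mass $e^{-O(m)}$. Conversely, such a rule can be fitted in a way that barely responds to changing fewer labels, and few slices contain more than their share of the disagreements. Setting $m^{-k/2}=\varepsilon$ gives the rate. The exponent is discrete because the slices of any stable class are approximated, in the limit, by functions of independent Gaussian fields of integer degrees.

Theorem 1 also controls excess audit risk. Let the candidate use $r_\tau$ and the baseline use $r_0$. If their predictions agree, and the candidate accepts while the baseline diverts, the scores again differ by at least $\tau$. Hence Outcomes 2 and 14 of Banerjee et al., which make up their "risk increases" category, have total probability at most $\delta$.

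Finally, suppose $T$ models are pairwise within distance $\varepsilon$ and all use $r_\tau$. The probability that any two conflict is at most $T^2\delta$. Without an audit, $1/\varepsilon$ models can make every decision arbitrary. With it, $\exp(\varepsilon^{-2/k+o(1)})$ models are needed.

## 4 Consequences for auditing

We now address three questions raised by Theorem 2. Corollary 1 and Proposition 1 are proved in Appendix A.4.

### 4.1 What is the rate for standard classes?

**Corollary 1.** (i) Suppose $\mathcal C\subset\mathcal P_{k,w}$ contains the sign of every polynomial of degree at most $k$. Then (2) holds for every $\alpha\in(0,\frac12)$.

(ii) Let $\mathcal S_\eta$ consist of all $g$ with $\mathrm{lv}_\sigma(g)\le\eta\sigma$ for every $\sigma>0$. For $\mathcal C=\mathcal S_\eta$, $\eta\ge1$, $0<\alpha\le\frac18$ and small $\varepsilon$,
$$\varepsilon^{-c\alpha^2/\eta^2}\le\log\frac1{\delta^*(\varepsilon)}\le\varepsilon^{-C\alpha^2/\eta^2},$$
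where $c,C>0$ are absolute constants.

A ReLU network with a bounded number of units is a Boolean function of boundedly many halfspaces. So is a forest with a bounded number of oblique splits. For these targets the rate is $\exp(-\varepsilon^{-2+o(1)})$, however complicated the audited models are.

### 4.2 Can local perturbations achieve this rate?

Call an audit of $M$ models *local* if it works as follows. It chooses $S$ points, each within an angle of $60^\circ$ of $x$, as a function of $x$ and its seed. It then decides using $x$, the seed, and the values of the models at $x$ and at those points. The measures of Banerjee et al. and Hamman et al. have this form when the perturbation radius is at most $\|x\|/2$.

**Proposition 1.** Suppose a local audit diverts with probability at most $\alpha<\frac12$ when all models are the constant $-1$. Suppose the constant baseline $+1$ is also diverted with probability at most $\alpha$. For $\varepsilon\le\frac12$ and large $d$, there is a distribution on classifiers within distance $\varepsilon$ of the baseline such that the majority vote of $M$ independent draws conflicts with the baseline with probability at least
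$$(1-2\alpha)(\varepsilon/S)^{CM}.$$
Here $C$ is an absolute constant.

The hypotheses follow from the budget whenever $\mathcal C$ contains the constants. With $S=\mathrm{poly}(1/\varepsilon)$, a local audit therefore needs $M\ge\varepsilon^{-2/k+o(1)}$ to match what Algorithm 1 does with one model.

### 4.3 Are the assumptions needed?

Some restriction on the targets is necessary. Split the space into $N=\lceil1/\varepsilon\rceil$ cells of equal mass, label them at random, and resample the label of one random cell. Inequality (5) below, applied on that cell, gives $\delta^*(\varepsilon)\ge(\frac12-\alpha)/N$ for the class of all classifiers. Some restriction on the inputs is also necessary, because halfspaces realize this example on $N$ affinely independent points.

The inputs need not be Gaussian themselves. If $x=\Psi(z)$ for a Gaussian $z$ and a known invertible map $\Psi$, such as a normalizing flow, Theorem 1 applies to $f\circ\Psi$. The conflict bound is unchanged, and the distance in (1) is measured in the latent space.

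## 5 Conclusion

An audit of a single model can turn a disagreement rate of $\varepsilon$ into a conflict rate of $\exp(-\varepsilon^{-2/k+o(1)})$, and no audit can do better. The integer $k$ is determined by the targets and the diversion budget. An ensemble margin attains this rate when the ensemble is built from slices that extend far from the input.

The results are asymptotic and their constants are large, so they do not contradict experiments at moderate accuracy. Algorithm 1 uses polynomially many queries, but its search over the net takes time $\exp(O(m^k))$. It remains open to attain the optimal exponent in polynomial time, to remove the logarithmic factor in (2), and to find the rate at the critical budgets $\alpha=\alpha_k$.

## A Appendix

### A.1 Measure concentration tools

We use the following published results.

**(T1) Hypercontractivity** (O'Donnell, 2014). For $1<p\le2$, $\|h^{\le K}\|_2\le(p-1)^{-K/2}\|h\|_p$. A polynomial $h$ of degree at most $K$ satisfies $\|h\|_4\le3^{K/2}\|h\|_2$.

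**(T2) Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1). Suppose $X_1,\dots,X_q$ are jointly Gaussian, each has law $\gamma_d$, and their joint covariance is at most $pI$. Then $\mathbb P(X_1,\dots,X_q\in A)\le\gamma_d(A)^{q/p}$.

**(T3) Singular values** (Davidson and Szarek, 2001). For a standard Gaussian $m\times q$ matrix with $q\le m$, each of the events $s_{\max}>\sqrt m+\sqrt q+a$ and $s_{\min}<\sqrt m-\sqrt q-a$ has probability at most $e^{-a^2/2}$.

**(T4) Nets** (Haussler, 1995). Under any distribution, a class of VC dimension $V$ contains an $a$-net of size at most $e(V+1)(2e/a)^V$.

**(T5) Central limit theorems of Nualart–Peccati and Peccati–Tudor** (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). Write an element of the $j$th Wiener chaos as $I_j(T)$ for a symmetric tensor $T$. Consider a sequence of vectors of fixed length whose coordinates lie in chaoses of fixed positive orders and whose covariance matrices converge. A coordinate $I_j(T)$ is asymptotically normal if its contractions satisfy $\|T\otimes_aT\|\to0$ for $1\le a<j$. If every coordinate is asymptotically normal, so is the vector.

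We also need two standard facts about local variability. The Hermite expansion gives $2\,\mathrm{lv}_\sigma(g)=\sum_j(1-\cos^j\sigma)\|g^{=j}\|_2^2$. Taking $\sigma=K^{-1/2}$, so that $\cos^K\sigma\le e^{-1/2}$, we obtain
$$\operatorname{dist}(g,\operatorname{sign}g^{\le K})\le\|g-g^{\le K}\|_2^2\le6\,\mathrm{lv}_{1/\sqrt K}(g).\tag{3}$$
The second fact follows from an argument of Kane (2011).

**Lemma 1.** If $h\in\mathcal P_{k,w}$, or if $h\in\mathcal H$ and $m\ge2$, then $\mathrm{lv}_\sigma(h)\le kw\sigma/\pi$.

*Proof.* For independent Gaussians $z,z'$, the path $z\cos\theta+z'\sin\theta$ is stationary in $\theta$. Its normalization goes once around a great circle. On the path or on that circle, a polynomial of degree at most $k$ vanishes identically or at no more than $2k$ points. So $h$ can change at no more than $2kw$ values of $\theta$ per period. By stationarity, the expected number of these in $[0,\sigma]$ is at most $kw\sigma/\pi$. ∎

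### A.2 Probabilistic guarantee on the proposed consistency measure

We first show that a small set is small on almost every slice.

**Lemma 2 (Sampling by slices).** Let $L=\log(1/\varepsilon)\ge2$ and $\gamma_d(A)\le\varepsilon$. For a standard Gaussian $d\times m$ matrix $G$, let $\mu_G$ be the fraction of unit vectors $y$ with $Gy\in A$. Then
$$\mathbb P(\mu_G\ge e^2\varepsilon)\le6\exp\big(-m/(1600L^3)\big).$$

*Proof.* Put $q=\lfloor m/(1600L^3)\rfloor$. The claim is trivial if $q=0$. Otherwise, let $Y$ have columns $y_1,\dots,y_q$, obtained by normalizing the columns of a standard Gaussian $m\times q$ matrix independent of $G$.

Apply (T3) to that matrix and to each of its columns, with $a=\sqrt m/(20L)\ge\sqrt q$. This gives
$$\|Y\|_{\rm op}^2\le\Big(\frac{\sqrt m+2a}{\sqrt m-2a}\Big)^2\le1+\frac1L,$$
except with probability at most $(q+1)e^{-a^2/2}\le(q+1)e^{-2qL}\le\varepsilon^q/2$.

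Let $E$ be the event that $\|Y\|_{\rm op}^2\le1+1/L$ and $Gy_i\in A$ for all $i$. Given $Y$, the vectors $Gy_i$ have joint covariance $Y^\top Y\otimes I_d$. By (T2),
$$\mathbb P(E)\le\varepsilon^{qL/(L+1)}\le(e\varepsilon)^q.$$
On the other hand, if $\mu_G\ge e^2\varepsilon$, then
$$\mathbb P(E\mid G)\ge\mu_G^q-\varepsilon^q/2\ge(e^2\varepsilon)^q/2.$$
Hence $\mathbb P(\mu_G\ge e^2\varepsilon)\le2e^{-q}$, which implies the claim. ∎

**Proof of Theorem 1.** *Parameters.* Put $t=\tau/6$, $L=\log(1/\varepsilon)$ and $K=\lceil(2kw/t^2)^2\rceil$. By (3) and Lemma 1, every $h\in\mathcal H$ satisfies $\|h-h^{\le K}\|_2\le t$. Therefore
$$|\langle f_G,h\rangle-\langle v(f_G),v(h)\rangle|\le t\quad\text{and}\quad\|v(h)\|\le1.\tag{4}$$

Signs of polynomials of degree at most $k$ have VC dimension at most $(m+1)^k$. Take a $(t/w)$-net of them on the sphere by (T4), and form all Boolean functions of $w$ members of this net. The result is a $t$-net $\mathcal N\subset\mathcal H$ with $\log|\mathcal N|\le C_1m^k$, where $C_1\ge1$ depends only on $k,w,t$. Set
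$$m=\big\lfloor c_1(\varepsilon L^{K/2})^{-2/k}\big\rfloor,\qquad\lambda=\frac t{\sqrt{2C_1m^k}},\qquad n=\Big\lceil\frac D{(\lambda t)^2}\Big\rceil,\qquad B=\Big\lceil\frac{2m}{t^2}\Big\rceil.$$
Choose the constant $c_1>0$ so that $2e^3\varepsilon L^{K/2}\le\lambda t$. Since $D\le(m+1)^K$, the number $Bn$ of queries is polynomial in $1/\varepsilon$. Since $\mathbb E\|\phi\|^2=D$,
$$\mathbb E\big[\|\hat v-v(f_G)\|\mid G\big]\le\sqrt{D/n}\le\lambda t\le t.$$

When $x\sim\gamma_d$, the matrix $G$ in step 1 is standard Gaussian conditionally on $z_0$. Thus $z_0$ is independent of $(G,\hat h)$. Also $f(x)=f_G(z_0)$.

*Part (b).* These observations give $\mathbb E[f(x)s(x;f)]=\mathbb E\langle f_G,\hat h\rangle$. Fix $g\in\mathcal P_{k,w}$ and condition on $G$. The slice $g_G$ belongs to $\mathcal H$, so some $h^*\in\mathcal N$ is within distance $t$ of it. The definition of $\hat h$ gives
$$\langle\hat v,v(\hat h)\rangle\ge\langle\hat v+\lambda\zeta,v(h^*)\rangle-\lambda\max_{h\in\mathcal N}\langle\zeta,v(h)\rangle.$$
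The first term on the right has mean $\langle v(f_G),v(h^*)\rangle$. The subtracted term has mean at most $\lambda\sqrt{2\log|\mathcal N|}\le t$. Replacing $\hat v$ by $v(f_G)$ on the left costs at most $t$ in expectation. Applying (4) twice,
$$\mathbb E[\langle f_G,\hat h\rangle\mid G]\ge\langle f_G,h^*\rangle-4t\ge\langle f_G,g_G\rangle-6t.$$
The mean of $\langle f_G,g_G\rangle$ is $1-2\operatorname{dist}(f,g)$. Optimizing over $g$ proves (b).

*Part (a).* Let $\bar s(x;f)$ be the expected vote given $x$. Compare $f$ and $f'$ using the same $G,z_0,\dots,z_n$. The laws of $\hat v+\lambda\zeta$ and $\hat v'+\lambda\zeta$ are at total variation distance at most $\|\hat v-\hat v'\|/(2\lambda)$. After averaging over $\zeta,z_1,\dots,z_n$, the two expected votes therefore differ by at most
$$\|v(f_G)-v(f'_G)\|/\lambda+2t.$$

Call $G$ *bad* if $\operatorname{dist}(f_G,f'_G)\ge e^2\varepsilon$. If $G$ is not bad, (T1) with $p=1+1/L$ gives
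$$\|v(f_G)-v(f'_G)\|\le2L^{K/2}(e^2\varepsilon)^{L/(L+1)}\le2e^3\varepsilon L^{K/2}\le\lambda t.$$
Consequently,
$$|\bar s(x;f)-\bar s(x;f')|\le3t+2\,\mathbb P(G\text{ is bad}\mid x).$$
By Lemma 2 and Markov's inequality, the right side is less than $4t$ except with probability at most $(12/t)\exp(-m/(1600L^3))$. By Hoeffding's inequality, each score is within $t$ of its conditional mean except with probability at most $2e^{-m}$. Outside these events the scores differ by less than $6t=\tau$. Substituting the value of $m$ proves (a). ∎

### A.3 Lower bound for arbitrary audits

Fix degrees $j_1,\dots,j_\ell\ge1$. On the unit sphere of $\mathbb R^m$, define
$$W(y)=(W_1(y),\dots,W_\ell(y)),\qquad W_i(y)=\langle\xi_i,y^{\otimes j_i}\rangle,$$
where all entries of the tensors $\xi_i$ are independent standard Gaussians. Then $W(y)\sim\gamma_\ell$ and $\mathbb E\,W_i(y)W_i(y')=\langle y,y'\rangle^{j_i}$.

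Let $F:\mathbb R^\ell\to\{-1,1\}$ be a Boolean function of finitely many polynomial signs. Define the random classifier $f_W(z)=F(W(z/\|z\|))$. For $Z\sim\gamma_\ell$, let $b_k$ be the least error probability in predicting $F(Z)$ from the coordinates $Z_i$ with $j_i<k$.

**Lemma 3 (Resampling).** Fix $F$, the degrees, $k\ge1$ and $\tau>0$. There are constants $C_2,C_3$ with the following property. Let $\varepsilon<1$ and $m=\lceil C_2\varepsilon^{-2/k}\rceil$, and suppose that $\mathbb E\operatorname{div}(r,f_W)$ and $\mathbb E\operatorname{div}(r',f_W)$ are at most $b_k-3\tau$. Then some two realizations of $f_W$ are at distance at most $\varepsilon$ and conflict with probability at least $\exp(-C_3\varepsilon^{-2/k})$.

*Proof.* Draw a uniform unit vector $y_0$. For each $i$ with $j_i\ge k$, resample the component of $\xi_i$ along $y_0^{\otimes j_i}$. Call the resulting field $W'$, and put $f=f_W$ and $f'=f_{W'}$. Let $R$ consist of $y_0$ and everything that was not resampled. Given $R$, the classifiers $f,f'$ are independent and identically distributed. Each of $W$ and $W'$ is separately independent of $y_0$.

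Let $z\sim\gamma_m$ be the test input, and put $y=z/\|z\|$ and $\rho=\langle y,y_0\rangle$.

*The classifiers are close.* Given $y$ and $y_0$, the pairs $(W_i(y),W'_i(y))$ are independent across $i$. Their two entries are equal if $j_i<k$. Otherwise they have correlation $1-\rho^{2j_i}=\cos\theta_i$, where $\theta_i\le\frac\pi2|\rho|^k$. By the argument of Lemma 1, a fixed real number lies between the two entries with probability at most $\theta_i/\pi$.

There is a constant $J$ such that $F$ changes at no more than $J$ points on any axis-parallel line. Replacing one coordinate at a time gives
$$\mathbb E\operatorname{dist}(f,f')\le\ell J\,\mathbb E|\rho|^k\le\ell J(k/m)^{k/2}.$$
For large $C_2$, Markov's inequality gives $\mathbb P(\operatorname{dist}(f,f')>\varepsilon)\le\tau$.

*Avoiding conflicts requires diversions.* Condition on $z$, $R$ and the seeds. Let $p$ be the conditional probability that $f(z)=1$, and put $\bar p=\max(p,1-p)$. Let $a_\pm$ be the conditional probability that $f(z)=\pm1$ and $r$ accepts. Define $a'_\pm$ in the same way for $f'$ and $r'$. All four numbers lie in $[0,\bar p]$.

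For $a,a'\in[0,\bar p]$ we have $aa'\ge\bar p\,(a+a'-\bar p)$. Since $\bar p\ge\frac12$ and $aa'\ge0$, it follows that $aa'\ge\frac12(a+a'-\bar p)$. By conditional independence, the conditional conflict probability is
$$a_+a'_-+a_-a'_+\ \ge\ \min(p,1-p)-\tfrac12(\Delta+\Delta'),\tag{5}$$
where $\Delta=1-a_+-a_-$ and $\Delta'=1-a'_+-a'_-$ are the conditional diversion probabilities.

*Conflicts occur near $y_0$.* Given $z$ and $R$, the values $W_i(y)$ with $j_i<k$ are known. The others are independent with laws $N(\nu_i,\rho^{2j_i})$. Given only $z$ and $y_0$, the means $\nu_i$ are independent with laws $N(0,1-\rho^{2j_i})$. Hence the expected total variation distance between the conditional law of the unknown values and the standard Gaussian tends to zero as $\rho\to1$, uniformly in $m$.

There is therefore $\kappa>0$, independent of $m$, such that the event $E=\{\rho\ge1-\kappa\}$ satisfies
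$$\mathbb E[\min(p,1-p)\mid E]\ge b_k-\tau.$$
Because $y_0$ is uniform, $E$ is independent of $(z,W,\text{seeds})$, and likewise of $(z,W',\text{seeds})$. Conditioning on $E$ thus leaves both diversion probabilities unchanged. By (5), a conflict has probability at least $2\tau$ given $E$.

Because $y$ is uniform, $E$ is also independent of $(W,W')$. Therefore
$$\mathbb P(\text{conflict and }\operatorname{dist}(f,f')\le\varepsilon)\ge(2\tau-\tau)\,\mathbb P(E).$$
A spherical cap of fixed radius has mass at least $e^{-O(m)}$. Fixing a suitable realization of $(W,W')$ completes the proof. ∎

The next lemma shows that such fields appear in the slices of every stable class.

**Lemma 4 (Decomposition).** For $w=1,2,\dots$, let $p_w$ be a polynomial of degree at most $K$ on $\mathbb R^{d_w}$ with $\|p_w\|_2\le1$. Let $\tau>0$. There are a polynomial $Q$ on some $\mathbb R^\ell$, degrees $j_1,\dots,j_\ell\ge1$ and, along a subsequence, polynomial maps $\psi_w:\mathbb R^{d_w}\to\mathbb R^\ell$ such that:

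(i) the $i$th coordinate of $\psi_w$ has degree at most $j_i$, and $\|p_w-Q(\psi_w)\|_2\le\tau$;

(ii) for every $m$, the random function $y\mapsto\psi_w(Gy)$ on the unit sphere of $\mathbb R^m$ converges in law to $W$ in the uniform norm. In particular, the law of $\psi_w(x)$ converges to $\gamma_\ell$.

*Proof.* Fix a free ultrafilter on the indices $w$. Let $V_j$ be the ultraproduct of the $j$th chaoses. Its elements are $L^2$-bounded sequences modulo null sequences, and inner products are limits along the ultrafilter. It is a Hilbert space. Put $V_{\le j}=V_0\oplus\dots\oplus V_j$. By (T1), multiplication $V_{\le a}\times V_{\le b}\to V_{\le a+b}$ is well defined and continuous.

For $j\ge1$, call an element of $V_j$ *primitive* if it is orthogonal to every product $hh'$ with $h\in V_a$, $h'\in V_{j-a}$ and $1\le a<j$. Let $A_j$ be the closed span of products of primitive elements of total degree at most $j$, including the empty product.

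We claim that $A_j=V_{\le j}$. This is clear for $j=0$. By induction and continuity, $A_j$ contains $V_{\le j-1}$ and all the products $hh'$ above. An element of $V_{\le j}$ orthogonal to $A_j$ therefore lies in $V_j$ and is primitive. It then belongs to $A_j$, so it is zero. This proves the claim.

Thus $(p_w)$ is within $\tau/2$ of a polynomial $Q$ in finitely many primitive elements $\psi_1,\dots,\psi_\ell$, of degrees $j_1,\dots,j_\ell$. The primitive elements of each degree form a subspace, so we may take the $\psi_i$ orthonormal.

Let $(I_j(T_w))$ be primitive. For $1\le a<j$, view $T_w$ as a $d_w^a\times d_w^{j-a}$ matrix. Since $T_w$ is symmetric, its operator norm is attained at symmetric unit tensors $U_w,U'_w$. The top-degree part of $I_a(U_w)I_{j-a}(U'_w)$ is $I_j$ of the symmetrization of $U_w\otimes U'_w$. Hence
$$\mathbb E\big[I_j(T_w)I_a(U_w)I_{j-a}(U'_w)\big]=j!\,\|T_w\|_{\rm op}.$$
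By primitivity this tends to zero along the ultrafilter. So does $\|T_w\otimes_aT_w\|\le\|T_w\|_{\rm op}\|T_w\|$.

Only finitely many limits are involved. We can therefore pass to a subsequence on which (i) holds, the covariance of $\psi_w$ tends to the identity, and all these contractions tend to zero. By (T5), each coordinate of $\psi_w(x)$ is asymptotically standard normal.

For a unit vector $y$, the variable $\psi_{i,w}(Gy)$ lies in the $j_i$th chaos of $G$ and has the law of $\psi_{i,w}(x)$. Moreover,
$$\mathbb E\big[\psi_{i,w}(Gy)\psi_{i',w}(Gy')\big]=\langle y,y'\rangle^{j_i}\,\mathbb E[\psi_{i,w}\psi_{i',w}].$$
By (T5), the finite-dimensional distributions converge to those of $W$. All these functions lie in a fixed finite-dimensional space of polynomials on the sphere, whose members are determined by finitely many values. This proves (ii). ∎

**Proof of Theorem 2.** Stability and (3) give $\alpha_k\to0$.

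*Upper bound.* Put $\tau=(\alpha-\alpha_k)/2$, and choose $w$ with $\sup_{g\in\mathcal C}\operatorname{dist}(g,\mathcal P_{k,w})\le\alpha_k+\tau$. By (1) and the triangle inequality, $r_\tau$ has budget $\alpha$. Theorem 1(a) bounds its conflict probability.

If $\alpha>\alpha_0$, use the same rule with $k=0$, taking $s(x;f)$ to be $\mathbb E[f]/\tau$ clipped to $[-1,1]$. Then $\mathbb E[fs]\ge|\mathbb Ef|-\tau$, which is the inequality of Theorem 1(b) for $k=0$. The scores of two classifiers at distance at most $\varepsilon$ differ by at most $2\varepsilon/\tau$. So there are no conflicts for small $\varepsilon$.

*Lower bound.* Put $\tau=(\alpha_{k-1}-\alpha)/8\le\frac1{16}$. For each $w$, choose $g_w\in\mathcal C$ with
$$\operatorname{dist}(g_w,\mathcal P_{k-1,w})\ge\alpha_{k-1}-\tau.$$
By stability and (3), there is $K$ with $\|g_w-g_w^{\le K}\|_2\le\tau$ for all $w$. Apply Lemma 4 to $p_w=g_w^{\le K}$, and put $F=\operatorname{sign}Q$. Then $\|g_w-Q(\psi_w)\|_2\le2\tau$, so $Q\ne0$ and
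$$\operatorname{dist}(g_w,F(\psi_w))\le4\tau^2\le\tau.\tag{6}$$

We first show that $b_k$ is large. Approximating the optimal predictor, choose a predictor $\chi$ of $F(Z)$ with error at most $b_k+\tau$ that uses only the coordinates with $j_i<k$ and is constant on the cells of a finite axis-parallel grid. Then $\chi(\psi_w)\in\mathcal P_{k-1,w}$ for large $w$. Both $F$ and $\chi$ are continuous almost everywhere, so Lemma 4(ii) gives $\lim_w\operatorname{dist}(F(\psi_w),\chi(\psi_w))\le b_k+\tau$. With (6) and the choice of $g_w$, this yields
$$b_k\ge\alpha_{k-1}-3\tau=\alpha+5\tau.$$

We next show that $f_W$ is close to $\mathcal C$. Fix $m$. The bounded map $W\mapsto\operatorname{dist}(f_W,\mathcal C)$ is continuous at every field with $Q(W(y))\ne0$ for almost all $y$. By Fubini's theorem, almost every realization has this property. Lemma 4(ii) and (6) give
$$\mathbb E\operatorname{dist}(f_W,\mathcal C)=\lim_w\mathbb E\operatorname{dist}\big(F(\psi_w)_G,\mathcal C\big)\le\tau+\sup_{g\in\mathcal C}\mathbb E\operatorname{dist}(g_G,\mathcal C).$$
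By closure under slicing, this is at most $2\tau$ for all large $m$.

Every rule with budget $\alpha$ therefore satisfies $\mathbb E\operatorname{div}(r,f_W)\le\alpha+2\tau\le b_k-3\tau$. For small $\varepsilon$, Lemma 3 gives the lower bound in (2). ∎

### A.4 Proofs of the remaining results

**The class $\mathcal P_{k,w}$ satisfies Assumption 1.** Stability is Lemma 1. For closure under slicing, take a polynomial of degree at most $k$ with unit $L^2$ norm on the sphere. Write it there as an orthogonal sum $\sum_{j\le k}Y_j$ of homogeneous harmonic polynomials. The polynomial $p(z)=\sum_jY_j(z/\sqrt m)$ differs from $\sum_jY_j(z/\|z\|)$ by $O_k(m^{-1/2})$ in $L^2(\gamma_m)$. The inequality $\mathbb P(|p|\le a\|p\|_2)\le Cka^{1/k}$ of Carbery and Wright (2001) shows that their signs agree with probability $1-o(1)$, uniformly in the polynomial. Apply this to each of the $w$ polynomials of a slice that does not vanish identically. ∎

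**Proof of Corollary 1.** (i) Here $\alpha_k=0$, which gives the upper bound. For the lower bound, apply Lemma 3 with $\ell=1$, $j_1=k$, $F=\operatorname{sign}$ and $\tau=(\frac12-\alpha)/3$. In this case $b_k=\frac12$ and $f_W\in\mathcal C$.

(ii) By (3), $\alpha_k\le6\eta/\sqrt k$. The upper bound of Theorem 2 with $k=\lfloor36\eta^2/\alpha^2\rfloor+1$ gives the first inequality.

For the second, put $k=\lfloor\eta^2/(256\alpha^2)\rfloor$. If $k\le1$, use the lower bound in (i) for halfspaces, which belong to $\mathcal S_\eta$ by Lemma 1. Otherwise take degrees $(1,k)$. Choose $t$ with $\mathbb P(Z_1\ge t)=4\alpha$, and let $F(Z)=-1$ exactly when $Z_1\ge t$ and $Z_2<0$. Then $b_k=2\alpha$.

Let $\nu(W)$ be the mean number of points with $W_2=0$ and $W_1\ge t$ on a uniformly random great circle. The equation $W_1=t$ has at most two solutions on almost every such circle. The argument of Lemma 1 gives
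$$\mathrm{lv}_\sigma(f_W)\le\frac{2+\nu(W)}{2\pi}\,\sigma.$$
Hence $f_W\in\mathcal S_\eta$ whenever $\nu(W)\le4\eta$.

On a great circle, $W_2$ is a centered Gaussian process with covariance $\cos^k\theta$, which has $2\sqrt k$ zeros on average (Edelman and Kostlan, 1995). Since $W_1$ is independent of $W_2$, we have $\mathbb E\nu=8\alpha\sqrt k\le\eta/2$. Thus $\mathbb P(\nu>4\eta)\le\frac18$.

The distance from $f_W$ to the constant $1$ is at most the spherical measure of $\{W_1\ge t\}$. This measure tends to $4\alpha$ in probability as $m\to\infty$. Hence $\mathbb E\operatorname{dist}(f_W,\mathcal S_\eta)\le\alpha/2+o(1)$, and a rule with budget $\alpha$ diverts at most $3\alpha/2+o(1)$ on average. Lemma 3 applies with $\tau=\alpha/12$, and $2/k=O(\alpha^2/\eta^2)$. ∎

**Proof of Proposition 1.** Put $t=2\sqrt{\log(1/\varepsilon)}$ and draw $\xi\sim\gamma_d$. Let $f_\xi(x)=-1$ exactly when $\|\xi\|^2\le2d$ and $\langle\xi,x\rangle\ge t\|x\|$. The spherical cap $\{y:y_1\ge a\}$ has mass at most $e^{-da^2/2}$ for $a\ge0$. So $f_\xi$ is always within distance $e^{-t^2/4}=\varepsilon$ of the baseline.

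Fix $x$ and the seed, and let $v_1,\dots,v_S$ be the chosen points. Write
$$\langle\xi,v_j\rangle/\|v_j\|=\rho_jZ+Z_j,\qquad Z=\langle\xi,x\rangle/\|x\|.$$
Here $\rho_j\ge\frac12$, and the $Z_j$ are centered Gaussians of variance at most one, jointly independent of $Z$. With $a=\sqrt{2\log(2S)}$, all $Z_j$ exceed $-a$ with probability at least $\frac12$. Therefore $f_\xi=-1$ at $x$ and at every $v_j$ with probability at least
$$\tfrac12\,\mathbb P\big(Z\ge2(t+a)\big)-\mathbb P(\|\xi\|^2>2d)\ge(\varepsilon/S)^C,$$
provided $d$ is large.

This happens for all $M$ independent models with probability at least $(\varepsilon/S)^{CM}$. The audit then sees the same values as it would for the constant ensemble $-1$. With probability at least $1-2\alpha$ over $x$ and the seeds, both that ensemble and the baseline are accepted. When all these events occur, the two systems conflict. ∎
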